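\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\trC}{\mathrm{tr}(\hat C)}
\newcommand{\lmax}{\lambda_{\max}(\hat C)}

\title{An Elementary Proof of the Bounds for\\ Composite Vector-Valued Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Rademacher bounds of Maurer and
Pontil for vector-valued networks with one hidden layer. Gaussian processes,
the chain rule and the majorizing measure theorem are replaced by binary
expansions of the weights and a union bound. The proof covers all three weight
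constraints, all Lipschitz feature maps and all assignments of examples to
outputs. Its constants are explicit, and the one which matters for many tasks
or categories is optimal.
\end{abstract}

\section{Introduction}

This paper concerns the complexity of the composite functions
\[
x\in H\mapsto V\phi(Wx)\in\R^T ,
\]
where $W$ is a linear map to $\R^K$, $\phi$ is a fixed Lipschitz map from
$\R^K$ to a Hilbert space, and $V$ is linear. For a sample of $nT$ points with
empirical covariance $\hat C$, and under norm constraints on $V$ and $W$, the
principal theorem of Maurer and Pontil \cite{MP} gives Rademacher bounds of
the form
\[
O\left(\theta\sqrt{\frac{\trC}{nT}}\right)
+O\left(\theta\sqrt{\frac{\lmax}{n}}\right).
\]
Here $\theta=1$ for $T$ tasks and $\theta=\sqrt T$ for $T$ categories, and we
have suppressed the dependence on $K$. The statement is elementary, but its
proof depends on Talagrand's majorizing measure theorem.

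We make two contributions.
\begin{itemize}
\item We prove the theorem, in its most general form, from first principles.
Beyond the inequalities of Jensen and Cauchy-Schwarz, the tools are the
diagonalization of $\hat C$ and a comparison of the volumes of Euclidean
balls. No result from the literature is invoked.
\item We show that the two unspecified constants of \cite{MP} can be taken to
be $49$ and $1$. The second value cannot be lowered.
\end{itemize}

Two observations make this possible. After maximizing over $V$ we are left
with a sum of $T$ independent norms. Its mean accounts for the second term
above, and its fluctuations have subgaussian increments. Moreover, each of the
constraints on $W$ implies a bound on a weighted sum of Euclidean norms, and
under such a bound chaining amounts to reading off binary digits.

Section \ref{sec:setting} fixes the notation. Section \ref{sec:bounds} states
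the theorem and the two lemmas behind it. Complete proofs are in the appendix.

\subsection{Previous Work}

The proof in \cite{MP} passes to Gaussian averages and applies Maurer's chain
rule \cite{Maurer14}, which rests on Gaussian concentration, generic chaining
and the majorizing measure theorem \cite{Tal87}. Three Gaussian widths then
have to be estimated, one of them by a further inequality from \cite{MPR}. The
question of avoiding majorizing measures is raised in \cite{Maurer14}.

The general theory has recently become much simpler. Liu \cite{Liu} compares
subgaussian with Gaussian processes by tensorization and the Dudley-Fernique
theorem, see also \cite{vH25}. Zadik \cite{Zadik} derives the majorizing
measure theorem from Bayesian estimation in Gaussian noise. Khribch and
Ch\'erief-Abdellatif \cite{KC}, who give further references, use Bayes risk,
mutual information and optimal transport to prove a comparison theorem for
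processes with constant $2e$. The short argument of Song and Talagrand
\cite{ST} takes the result of \cite{Tal87} as an input. With these works one
can shorten the route to the bounds of \cite{MP}, but one still proves a
theorem on arbitrary index sets and then estimates the widths. Our argument
needs neither step.

Closer to our method are the direct chaining constructions for ellipsoids and
weighted $\ell_1$-balls, due to Talagrand \cite{Tal96,Tal14} and simplified by
van Handel \cite{vH18} through interpolation. Dudley's entropy bound is not
sharp on either kind of set. For one-dimensional blocks our Lemma
\ref{lem:blocks} is essentially \cite[Proposition 3.5]{vH18} combined with the
generic chaining bound, and the proof given there also uses sparse
approximations, volumetric nets and a weighted count.

The individual devices below are known. Expanding a vector along a net and
grouping the axes of an ellipsoid dyadically are standard. Chaining with code
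lengths appears in \cite{CR}, following an unpublished note of Maurer. The
estimate for the hyperbolic cosine is a special case of one by Pinelis
\cite{Pinelis}, and subgaussian increments of centered random norms are used
in \cite{Schechtman}. Our contribution is the reduction of the theorem to
Lemma \ref{lem:blocks} and the short proof of that lemma.

\section{Multi-Category and Multi-Task Learning}\label{sec:setting}

Throughout, $H$ is a real Hilbert space, $\x=(x_1,\dots,x_N)\in H^N$ is a
fixed sample, $T$ is the number of outputs and $n=N/T$. Output $t$ is
evaluated on the examples indexed by an arbitrary set
$I_t\subseteq\{1,\dots,N\}$. The symbols $\epsilon_i$ and $\epsilon_{ti}$
denote independent uniform signs.

\begin{definition}[\cite{MP}]
The complexity of a class $\mathcal F$ of functions $f:H\to\R^T$ is
\[
R_I(\mathcal F,\x)=\frac1N\,\E\sup_{f\in\mathcal F}
\sum_{t=1}^T\sum_{i\in I_t}\epsilon_{ti}f_t(x_i).
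\]
The overlap of the sets $I_t$ is measured by the least number $\theta_I\ge0$
such that
\[
\sum_{t=1}^T\sum_{i\in I_t}a_i\le\theta_I^2\sum_{i=1}^Na_i
\qquad\text{for all }a_1,\dots,a_N\ge0 .
\]
\end{definition}

In multi-task learning the $I_t$ partition the sample and $\theta_I=1$. In
one-vs-all multi-category learning each $I_t$ is the whole sample and
$\theta_I=\sqrt T$. The passage from $R_I$ to risk bounds is explained in
\cite[Section 2]{MP}. The data enter the bounds through the operator
$\hat Cw=\frac1N\sum_i\langle w,x_i\rangle x_i$.

\section{Specific Bounds}\label{sec:bounds}

We first state the theorem and then describe how it is proved.

\subsection{Composite Classes}

We identify $W=(w_1,\dots,w_K)\in H^K$ with the map
$x\mapsto(\langle w_k,x\rangle)_{k\le K}$ and write $\|W\|_{2,p}$ for the
$\ell_p$-norm of $(\|w_1\|,\dots,\|w_K\|)$. Let
\[
\cW_{2,p}=\{W:\|W\|_{2,p}\le b_p\},\qquad p\in\{1,2,\infty\}.
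\]
Let $H'$ be a real Hilbert space of any dimension, and let $\phi:\R^K\to H'$
be $L_\phi$-Lipschitz with $\phi(0)=0$. The class $\cV$ consists of the maps
$V:z\in H'\mapsto(\langle v_t,z\rangle)_{t\le T}$ with $\max_t\|v_t\|\le a$.
Finally $\cV\phi(\cW)$ is the class of functions $x\mapsto V\phi(Wx)$ with
$V\in\cV$ and $W\in\cW$.

\begin{theorem}\label{thm:main}
With $c_1=49$ and $c_2=1$,
\begin{align*}
R_I(\cV\phi(\cW_{2,\infty}),\x)&\le L_\phi ab_\infty\theta_I
\left(c_1K\sqrt{\frac{\trC}{nT}}+c_2\sqrt{\frac{K\lmax}{n}}\right),\\
R_I(\cV\phi(\cW_{2,2}),\x)&\le L_\phi ab_2\theta_I
\left(c_1\sqrt{\frac{K\,\trC}{nT}}+c_2\sqrt{\frac{\lmax}{n}}\right),\\
R_I(\cV\phi(\cW_{2,1}),\x)&\le L_\phi ab_1\theta_I
\left(c_1\sqrt{\frac{2\trC+8\lmax\ln K}{nT}}
+c_2\sqrt{\frac{\lmax}{n}}\right).
\end{align*}
\end{theorem}

Some remarks are in order.
\begin{enumerate}
\item This is Theorem A.5 of \cite{MP} with explicit constants. Their Theorem
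3.3 is the special case of multi-task and one-vs-all multi-category learning.
\item None of the inequalities holds with $c_2<1$, whatever the value of
$c_1$. Take $H=H'=\R$, $K=1$, $\phi(u)=u$, $a=b_p=1$, $N=T$, $x_i=1$ and
$I_t=\{t\}$. Each left hand side equals $1$, and each right hand side tends to
$c_2$ as $T\to\infty$.
\item We have not tried to optimize $c_1$.
\end{enumerate}

\subsection{Increments and Chaining}

The proof uses two lemmas. The first will control the increments of our
process.

\begin{lemma}\label{lem:cosh}
Let $z_1,\dots,z_m$ be vectors in a real Hilbert space and let $\xi$ be a real
random variable with $|\xi|\le\|\sum_i\epsilon_iz_i\|$. Then
\[
\E e^{\xi-\E\xi}\le\exp\Big(\sum_i\|z_i\|^2\Big).
\]
\end{lemma}

The second bounds a process with such increments on the ball of a mixed norm.

\begin{lemma}\label{lem:blocks}
Let a finite-dimensional Euclidean space $Y$ be the orthogonal sum of nonzero
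subspaces $Y_j$, and write $y_j$ for the component of $y$ in $Y_j$. Suppose
that the weights $\rho_j>0$ satisfy
\begin{equation}\label{eq:weights}
\sum_j5^{\dim Y_j}e^{-\rho_j^2}\le\frac12 .
\end{equation}
Let $X$ be a random process on $Y$ with continuous paths, such that $X(0)=0$
and
\begin{equation}\label{eq:increments}
\E e^{s(X(y)-X(y'))}\le e^{s^2\|y-y'\|^2}
\qquad\text{for all }y,y'\in Y\text{ and }s>0 .
\end{equation}
Then for every $r>0$
\[
\E\sup\Big\{X(y):\sum_j\rho_j\|y_j\|\le r\Big\}\le17r .
\]
\end{lemma}

\noindent{\it Idea of proof for Theorem \ref{thm:main}.}
The supremum over $V$ can be evaluated, and leaves us with
$Z(W)=\sum_t\|\sum_{i\in I_t}\epsilon_{ti}\phi(Wx_i)\|$. A second moment
computation bounds $\E Z(W)$ and gives the term with $c_2$. By Lemma
\ref{lem:cosh} the process $Z-\E Z$ satisfies \eqref{eq:increments} after
normalization. We split $W$ into blocks on which the eigenvalues of $\hat C$
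agree within a factor of two. The Cauchy-Schwarz inequality then places the
class of weights inside a ball as in Lemma \ref{lem:blocks}, whose radius
gives the term with $c_1$.

\section{Conclusion}

The bounds of \cite{MP} for networks with one hidden layer follow from
centering and an explicit chaining argument, with the best possible constant
in the term which dominates for large $T$. The argument uses the shape of the
constraints on the first layer, and it does not reprove the chain rule of
\cite{Maurer14} for arbitrary classes. It would be interesting to find equally
direct expansions for deeper networks.

\appendix
\section{Appendix}

We prove the two lemmas, and then a single inequality which contains the three
parts of Theorem \ref{thm:main}.

\subsection{Rademacher Sums}

\begin{proof}[Proof of Lemma \ref{lem:cosh}]
The function $\psi(c)=\cosh\sqrt c=\sum_kc^k/(2k)!$ is convex on $[0,\infty)$,
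so $\psi(c+h)+\psi(c-h)$ is nondecreasing in $|h|$ for $|h|\le c$. Given
vectors $u$ and $z$, take $c=\|u\|^2+\|z\|^2$. Since
$|2\langle u,z\rangle|\le2\|u\|\|z\|\le c$,
\begin{align*}
\cosh\|u+z\|+\cosh\|u-z\|&\le\cosh(\|u\|+\|z\|)+\cosh(\|u\|-\|z\|)\\
&=2\cosh\|u\|\cosh\|z\| .
\end{align*}
Averaging over one sign at a time, we get
\[
\E\cosh\xi\le\E\cosh\Big\|\sum_i\epsilon_iz_i\Big\|
\le\prod_i\cosh\|z_i\|\le\exp\Big(\frac12\sum_i\|z_i\|^2\Big).
\]
Finally $\E e^{\xi-\E\xi}\le\E e^{\xi}\,\E e^{-\xi}\le(\E\cosh\xi)^2$, by
Jensen's inequality and $\alpha\beta\le((\alpha+\beta)/2)^2$.
\end{proof}

\subsection{Mixed Norms}

We write each block of $y$ in base two, with vectors as digits, and pass from
$0$ to $y$ one binary place at a time. In the union bound a digit of block $j$
costs $\rho_j^2$, but nothing is charged for the places before its expansion
begins.

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
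Replacing $X(y)$ by $X(ry)/r$, we may assume $r=1$.

\medskip\noindent{\em Digits.}
In the closed ball of radius $\rho_j$ in $Y_j$, choose a maximal set $U_j$ of
points with mutual distances greater than $\rho_j/2$. The balls of radius
$\rho_j/4$ around these points are disjoint and lie in the ball of radius
$5\rho_j/4$, so $|U_j|\le5^{\dim Y_j}$. If $v\in Y_j$ and
$\|v\|\le2^{-m}\rho_j$, maximality gives $u\in U_j$ with
$\|v-2^{-m}u\|\le2^{-m-1}\rho_j$. Repeating this step yields
\begin{equation}\label{eq:expansion}
v=\sum_{h\ge m}2^{-h}u_h\qquad\text{with }u_h\in U_j .
\end{equation}

\noindent{\em Bounding one binary place.}
Fix $m\ge1$. A {\em numeral} $\omega$ of depth $m$ specifies, for every $j$, a
length $\ell_j\in\{0,\dots,m\}$ and digits $u_{jh}\in U_j$ for
$m-\ell_j<h\le m$. Its value and its cost are
\[
[\omega]=\sum_j\ \sum_{m-\ell_j<h\le m}2^{-h}u_{jh}
\qquad\text{and}\qquad
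P(\omega)=\sum_j\ell_j\rho_j^2 .
\]
Let $[\omega]'$ be the value with the terms $h=m$ omitted. By orthogonality
$4^m\|[\omega]-[\omega]'\|^2\le P(\omega)$. Define
\[
M_m=\max_\omega\Big(2^m\big(X([\omega])-X([\omega]')\big)-2P(\omega)\Big),
\]
where $\omega$ runs over the finitely many numerals of depth $m$. The numeral
without digits shows that $M_m\ge0$. Put $\pi_j=|U_j|e^{-\rho_j^2}$. By
Jensen's inequality, \eqref{eq:increments} with $s=2^m$, and
\eqref{eq:weights},
\begin{equation}\label{eq:union}
e^{\E M_m}\le\E e^{M_m}\le\sum_\omega e^{-P(\omega)}
\le\prod_j\sum_{\ell\ge0}\pi_j^\ell
=\prod_j\frac1{1-\pi_j}\le\frac1{1-\sum_j\pi_j}\le2 .
\end{equation}

\noindent{\em Summing over the places.}
Let $\sum_j\rho_j\|y_j\|\le1$. Blocks with $y_j=0$ receive no digits and are
left out of the sums below. For the others let $m_j$ be the integer with
\[
2^{-m_j-1}\rho_j<\|y_j\|\le2^{-m_j}\rho_j .
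\]
By \eqref{eq:weights} we have $\rho_j^2\ge\ln10>2$, so
$\|y_j\|\le1/\rho_j<\rho_j/2$ and $m_j\ge1$. Expand each $y_j$ as in
\eqref{eq:expansion}, beginning at place $m_j$. Truncating all expansions
after place $m$ gives a numeral $\omega_m$ of depth $m$, with lengths
$\ell_j=\max\{m-m_j+1,0\}$. Hence
\[
\sum_{m\ge1}2^{-m}P(\omega_m)
=\sum_j\rho_j^2\sum_{\ell\ge1}\ell\,2^{-(m_j+\ell-1)}
=4\sum_j2^{-m_j}\rho_j^2\le8\sum_j\rho_j\|y_j\|\le8 .
\]
We have $[\omega_1]'=0$, $[\omega_{m+1}]'=[\omega_m]$ and $[\omega_m]\to y$,
so by continuity
\begin{align*}
X(y)&=\sum_{m\ge1}\big(X([\omega_m])-X([\omega_m]')\big)\\
&\le\sum_{m\ge1}2^{-m}\big(2P(\omega_m)+M_m\big)
\le16+\sum_{m\ge1}2^{-m}M_m .
\end{align*}
The last expression does not depend on $y$. By \eqref{eq:union} its
expectation is at most $16+\ln2<17$.
\end{proof}

\subsection{Nonlinear Compositions}

Divide the $K$ hidden units into $G$ groups of $q$ units each, and let $W_g$
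be the family of those $w_k$ for which $k$ lies in group $g$.

\begin{theorem}\label{thm:general}
For $\cW=\{W:\sum_{g=1}^G\|W_g\|_{2,2}\le b\}$ we have
\[
R_I(\cV\phi(\cW),\x)\le L_\phi ab\,\theta_I
\left(17\sqrt{\frac{8q\,\trC+2\lmax\ln G}{nT}}+\sqrt{\frac{\lmax}{n}}\right).
\]
\end{theorem}

\begin{proof}
Write $\lambda=\lmax$ and $S=8q\,\trC+2\lambda\ln G$. If one of $L_\phi$,
$\theta_I$, $b$, $\lambda$ vanishes, so does the left hand side. Otherwise we
divide $\phi$ by $L_\phi\theta_I$ and assume $L_\phi\theta_I=1$. Projecting the
$w_k$ onto the span of the sample changes no $Wx_i$ and increases no
$\|w_k\|$, so we may assume that $H$ is this span. Then $Y=H^K$ is a
finite-dimensional Euclidean space under the norm given by
\[
\|W\|_\x^2=\sum_{i=1}^N\|Wx_i\|^2=N\sum_{k=1}^K\langle\hat Cw_k,w_k\rangle ,
\]
and the definitions of $\theta_I$ and $L_\phi$ give, for all $W,W'\in Y$,
\begin{equation}\label{eq:lip}
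\sum_t\sum_{i\in I_t}\|\phi(Wx_i)-\phi(W'x_i)\|^2\le\|W-W'\|_\x^2 .
\end{equation}
Put $Z_t(W)=\|\sum_{i\in I_t}\epsilon_{ti}\phi(Wx_i)\|$, $Z=\sum_tZ_t$ and
$X=Z-\E Z$. Maximizing over each $v_t$ separately, we find
\begin{equation}\label{eq:split}
R_I(\cV\phi(\cW),\x)=\frac aN\,\E\sup_{W\in\cW}Z(W)
\le\frac aN\Big(\E\sup_{W\in\cW}X(W)+\sup_{W\in\cW}\E Z(W)\Big).
\end{equation}

\noindent{\em Bounding the mean.}
Every $W\in\cW$ has $\|W\|_{2,2}\le b$. Since
$\E Z_t(W)^2=\sum_{i\in I_t}\|\phi(Wx_i)\|^2$, Cauchy-Schwarz and
\eqref{eq:lip} with $W'=0$ give
\begin{equation}\label{eq:mean}
\E Z(W)\le\Big(T\sum_t\E Z_t(W)^2\Big)^{1/2}\le\sqrt T\,\|W\|_\x
\le b\sqrt{TN\lambda}.
\end{equation}

\noindent{\em Bounding the increments.}
The process $X$ has continuous paths and $X(0)=0$. For $s>0$ the variables
$\xi_t=s(Z_t(W)-Z_t(W'))$ are independent, and by the triangle inequality
\[
|\xi_t|\le\Big\|\sum_{i\in I_t}\epsilon_{ti}\,
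s\big(\phi(Wx_i)-\phi(W'x_i)\big)\Big\| .
\]
Lemma \ref{lem:cosh} and \eqref{eq:lip} now give \eqref{eq:increments}, namely
\[
\E e^{s(X(W)-X(W'))}=\prod_t\E e^{\xi_t-\E\xi_t}\le e^{s^2\|W-W'\|_\x^2}.
\]

\noindent{\em Bounding the radius.}
For $l\ge1$ let $H_l$ be spanned by the eigenvectors of $\hat C$ with
eigenvalues in $(2^{-l}\lambda,2^{1-l}\lambda]$, and let $d_l=\dim H_l$. We
keep only those $l$ with $d_l>0$. Let $Y_{gl}$ consist of all $W$ with
$w_k\in H_l$ for $k$ in group $g$ and $w_k=0$ for other $k$. These subspaces
have dimension $qd_l$, and $Y$ is their orthogonal sum both for
$\|\cdot\|_\x$ and for $\|\cdot\|_{2,2}$. Give $Y_{gl}$ the weight $\rho_l$,
where
\[
\rho_l^2=qd_l\ln5+(l+1)\ln2+\ln G .
\]
Then $5^{qd_l}e^{-\rho_l^2}=2^{-l-1}/G$, so \eqref{eq:weights} holds. From
$\sum_l2^{-l}\lambda d_l\le\trC$, $\lambda\le\trC$ and $2\ln5+6\ln2<8$ we get
\[
\sum_l2^{1-l}\lambda\rho_l^2
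\le(2\ln5)\,q\,\trC+(6\ln2)\,\lambda+2\lambda\ln G\le S .
\]
The component $W_{gl}$ of $W$ in $Y_{gl}$ satisfies
$\|W_{gl}\|_\x^2\le N2^{1-l}\lambda\|W_{gl}\|_{2,2}^2$. For $W\in\cW$,
Cauchy-Schwarz in $l$ therefore gives
\[
\sum_g\sum_l\rho_l\|W_{gl}\|_\x\le\sqrt{NS}\sum_g\|W_g\|_{2,2}\le b\sqrt{NS}.
\]
By Lemma \ref{lem:blocks}, $\E\sup_{W\in\cW}X(W)\le17b\sqrt{NS}$. Substitute
this and \eqref{eq:mean} in \eqref{eq:split}, and recall that $N=nT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:general} with $G=1$ and $q=K$ gives the second inequality,
because $17\sqrt8<49$. The first follows from the second with
$b_2=\sqrt K\,b_\infty$, because $\|W\|_{2,2}\le\sqrt K\,\|W\|_{2,\infty}$.
Theorem \ref{thm:general} with $G=K$ and $q=1$ gives the third, because
$8\trC+2\lmax\ln K\le4\big(2\trC+8\lmax\ln K\big)$ and $2\cdot17<49$.
\end{proof}

\end{document}
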